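# The Label Complexity of Semi-supervised Active Regression on Every Dataset and at Every Confidence Level

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner who holds a partly labelled dataset would like to know how many more labels it must pay for. In semi-supervised active regression the learner sees $X\in\mathbb R^{(n_1+n_2)\times d}$ and $n_2$ entries of an arbitrary label vector $Y$. It queries further entries and must find, with probability $1-\delta$, a vector $\widehat\beta$ with
$$\|X\widehat\beta-Y\|_2^2\le(1+\epsilon)\min_\beta\|X\beta-Y\|_2^2 .$$
Devvrit, Rajaraman and Awasthi showed that $O(\mathsf R_X/\epsilon)$ queries suffice for constant $\delta$, where $\mathsf R_X$ is the reduced rank. We determine the optimal number of queries for every $X$, $\epsilon$ and $\delta$, up to absolute constant factors in that number and in $\epsilon$. The answer has three terms: a set of labels bought outright, a truncated reduced rank divided by $\epsilon$, and $\log(1/\delta)$ times a fractional hitting number. The price of confidence is therefore additive, and the spectrum and leverage scores of the data do not determine it. Our lower bound holds for all adaptive learners. Our algorithm makes one batch of queries, and runs in polynomial time whenever $\epsilon$ or $\delta$ is constant.

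## 1 Introduction

Semi-supervised active regression was introduced by Devvrit, Rajaraman and Awasthi [8]. The rows of $X$ are split into an unlabelled part $X_1\in\mathbb R^{n_1\times d}$ and a part $X_2\in\mathbb R^{n_2\times d}$ whose labels $Y_2$ are given. Each remaining label costs one query, and no model relates the labels to the data. The goal is
$$\|X\widehat\beta-Y\|_2^2\le(1+\epsilon)\min_\beta\|X\beta-Y\|_2^2. \tag{1}$$
Active linear regression, active ridge regression and active kernel ridge regression are special cases. The main result of [8] achieves (1) with constant probability from $O(\mathsf R_X/\epsilon)$ queries, where $\mathsf R_X=\mathsf{Tr}((X^TX)^{-1}X_1^TX_1)$. Independent repetition raises the success probability to $1-\delta$ and multiplies the cost by $\log(1/\delta)$.

These bounds leave open how many labels a given dataset really requires. We answer that question for every confidence level.

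Call a set $T$ of unlabelled points **$\epsilon$-influential** if $\|X_T\beta\|_2^2>\epsilon\|X\beta\|_2^2$ for some $\beta$. For a set $W\subseteq[n_1]$, define the *truncated reduced rank* and the *hitting number*
$$\mathsf R_\epsilon(W)=\sum_j\Big(\lambda_j\big((X^TX)^{+}X_W^TX_W\big)-\epsilon\Big)_+,$$
$$\mathsf H_\epsilon(W)=\min\Big\{\sum_{i\in W}\mu_i:\ \mu\ge0,\ \sum_{i\in T}\mu_i\ge1\text{ for every $\epsilon$-influential }T\subseteq W\Big\}.$$
With $W^c=[n_1]\setminus W$, our parameter is
$$\Psi(\epsilon,\delta)=\min_{W\subseteq[n_1]}\Big\{|W^c|+\frac{\mathsf R_\epsilon(W)}{\epsilon}+\mathsf H_\epsilon(W)\ln\frac1\delta\Big\}. \tag{2}$$

Fix $X$ and $Y_2$. An *$(\epsilon,\delta)$-learner* satisfies (1) with probability at least $1-\delta$ for every value of the hidden labels. It may be randomized, adaptive, and designed for this particular $(X,Y_2)$. Let $Q(\epsilon,\delta)$ be the infimum, over such learners, of the worst-case expected number of queries.

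**Theorem 1.** *There is an absolute constant $C$ such that for all $X_1,X_2,Y_2$, all $0<\epsilon\le1$ and all $0<\delta\le1/4$,*
$$\frac1C\,\Psi(C\epsilon,\delta)\ \le\ Q(\epsilon,\delta)\ \le\ C\,\Psi(\epsilon/C,\delta).$$
*The upper bound is attained by an algorithm that chooses all its queries before seeing any label and never exceeds the stated number. Its expected running time is $\mathrm{poly}(n_1+n_2,d)\cdot(2/\epsilon)^{O(\log(1/\delta))}$.*

In particular, on no dataset and at no confidence level does adaptivity gain more than constant factors in labels and accuracy.

**The price of confidence.** Consider a large unlabelled pool made of equally many copies of each of $e_1,\dots,e_d$, and another made of copies of the vertices of $\{\pm1\}^d$. The two have the same reduced rank, flat spectra and the same leverage scores. For small $\epsilon\ge d2^{-d}$ their label complexities are, respectively,
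$$\Theta\Big(\frac{d\log(1/\delta)}{\epsilon}\Big)\qquad\text{and}\qquad\Theta\Big(\frac{d+\log(1/\epsilon)\log(1/\delta)}{\epsilon}\Big).$$
On the second pool, failure probability $e^{-d/\log(1/\epsilon)}$ costs only a constant factor more than failure probability $1/4$. We also show that a correct learner pays for confidence on *every* label vector, and not only on a worst-case one (Theorem 3).

**Ridge, kernel ridge and ordinary regression.** Theorem 1 applies to every ridge instance and every kernel matrix, for every regularization parameter. It shows that the statistical and effective dimensions can overstate the label complexity by an unbounded factor. With no labelled data and constant $\delta$, it gives the closed form $\Theta(\sum_i\min\{1,\ell_i/\epsilon\})$, where $\ell_i$ are the leverage scores.

**Techniques.** The main difficulty is to succeed with probability $1-\delta$ on a budget that may pay for only a constant number of independent regressions. Matrix concentration is also too expensive, since it needs logarithmic oversampling.

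We construct a barrier sampler by tilting a Poisson process with a determinant. The sampler obeys a comparison inequality under changes of its rates, and we use it twice. The first use selects labels. The second resamples those labels at no cost, producing $\mathrm{poly}(1/\delta)$ candidates of which one is a constant-factor solution. A median-of-means step, whose tails are controlled by the hitting number, then selects and refines a candidate. A short random walk locates the influential directions, so the sampling rates can be computed without enumerating subsets.

Section 2 fixes notation and Section 3 explains the terms of (2). Section 4 gives the algorithm and Section 5 the lower bound. Section 6 derives the consequences above, and Section 7 concludes. The remaining proofs are in the appendices.

### 1.1 Related Work

For active linear regression, leverage score sampling and leveraged volume sampling use $O(d\log d+d/\epsilon)$ labels [7]. Chen and Price [4] obtained the optimal worst-case bound $\Theta(d/\epsilon)$ from the barrier method of [2, 12]. Musco, Musco, Woodruff and Yasuda [16] treat $\ell_p$ losses and ask for the simultaneously optimal dependence on $d$, $\epsilon$ and $\delta$. Gajjar et al. [11] give effective-dimension bounds for constrained regression.

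The closest work is [8]. Its lower bound concerns a particular ridge instance, and its conference version adds an instance-wise bound for a distributional variant of the problem. Dereziński et al. [6] define a minimax value for each design under unbiased estimation, with bounds that match on some designs. Novak [17] studied optimal linear Monte Carlo methods between Hilbert spaces in mean square. Price and Zhou [18] give a competitive algorithm for agnostic classification, also allowing constant slack in the error. We know of no earlier characterization for a given design at a given confidence.

Several ingredients have precedents.

- The jump rates of our sampler resemble the lower-barrier densities of Dolbeault and Chkifa [9], and we use multi-affinity of the determinant as in [15]. Ercan [10, Theorem 7.12] proves a Poisson comparison for unbiased sparsifiers, which is related to Lemma 4(ii). We also need Lemma 4(iii), and prove both directly.
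- Lemma 5 adapts the median-of-means argument of Lugosi and Mendelson [13]; see also [14]. The condition that light sets are not influential is a relative of resilience [19].
- The hitting number is an analogue of randomized certificate complexity [1].
- The reweighting in Theorem 4 is modelled on Cohen et al. [5]. The use of Gaussian priors against adaptive algorithms is classical [20].

## 2 Preliminaries

Write $n=n_1$, and let $y\in\mathbb R^n$ be the hidden labels. Let the columns of $U=\begin{bmatrix}U_1\\U_2\end{bmatrix}$ be an orthonormal basis of the column space of $X$, and write $X\beta=U\theta$. Let $a_1,\dots,a_n$ be the columns of $A=U_1^T$, and put
$$D_T=\sum_{i\in T}a_ia_i^T,\qquad D=D_{[n]},\qquad \bar D=U_2^TU_2=I-D.$$
The optimum $\theta^*$ and the loss $L(\theta)=\|U\theta-Y\|^2$ satisfy
$$\theta^*=Ay+U_2^TY_2,\qquad L(\theta)=\mathsf{OPT}+\|\theta-\theta^*\|^2. \tag{3}$$
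Thus (1) asks for $\|\widehat\theta-\theta^*\|^2\le\epsilon\,\mathsf{OPT}$. Let $r=y-A^T\theta^*$ be the residual on the unlabelled points, so that $\|r\|^2\le\mathsf{OPT}$.

Norms are Euclidean or spectral. For a vector $q$ we write $q(T)=\sum_{i\in T}q_i$, and $M_+$ denotes the positive part of a symmetric matrix. In this notation $T$ is $\epsilon$-influential exactly when $\|D_T\|>\epsilon$. Also $\mathsf R_\epsilon(W)=\mathsf{Tr}(D_W-\epsilon I)_+$ and $\mathsf R_X=\mathsf{Tr}D$. Both $\mathsf R_\epsilon(W)$ and $\mathsf H_\epsilon(W)$ are nondecreasing in $W$ and nonincreasing in $\epsilon$.

Running times refer to real arithmetic with exact sampling from standard scalar distributions. Eigendecompositions and semidefinite programs are charged time polynomial in their size.

## 3 Motivating the parameter $\Psi$

The first term of (2) records that the learner may query any set $W^c$ and add it to the labelled data. The truncation in the second term appears because directions dominated by the labelled data need no queries.

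**Lemma 1.** *Let $0<\eta<1$, and let $P$ project onto the eigenvectors of $D$ with eigenvalue above $\eta$. Then $\theta_\perp=\bar D^+(I-P)U_2^TY_2$ satisfies*
$$\|\theta_\perp-(I-P)\theta^*\|^2\le\frac{\eta}{(1-\eta)^2}\,\mathsf{OPT}.$$

The third term appears because an adversary can hide a large change of the optimum inside any influential set.

**Lemma 2.** *Let $S$ be the set queried by an $(\epsilon,\delta)$-learner on any fixed label vector. Then $\Pr(S\cap T=\emptyset)\le\delta$ for every $\epsilon$-influential $T$.*

Lemma 2 also explains why Theorem 1 allows constant factors in $\epsilon$. Take $X_1=I_n$, $X_2=\sqrt\lambda I_n$ and $Y_2=0$. For $\epsilon\ge1/\lambda$ the output $0$ is always correct, so $Q=0$. For $\epsilon<1/(1+\lambda)$ every singleton is influential, so $Q\ge(1-\delta)n$.

The algorithm uses the hitting constraints through the following fact.

**Lemma 3.** *Suppose $\mu\ge0$ and $\mu(T)\ge1$ for every $\eta$-influential $T\subseteq W$. For a unit vector $v$, let*
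$$T_v=\{i\in W:\ \mu_i<1,\ \langle a_i,v\rangle^2>2\eta\mu_i\}.$$
*Then $\sum_{i\in T_v}\langle a_i,v\rangle^2\le\eta$.*

## 4 Algorithm

We first show how to solve the problem from suitable sampling rates, and then how to compute such rates.

**Definition 1.** Suppose all $a_i$ are nonzero. Rates $q\in\mathbb R^n$ are *$(\eta,t)$-admissible* if

1. $\|a_i\|^2/\eta\le q_i\le1$ for every $i$, and
2. $q(T)\ge t$ for every $\eta$-influential $T$.

**Theorem 2.** *Let $\eta\le10^{-6}$, let $t\ge2$ be an integer, and let $q$ be $(\eta,t)$-admissible. Algorithm 1 makes at most $1600\,q([n])$ non-adaptive queries. For every $y$, with probability at least $1-e^{-t}$, its output satisfies*
$$\|\widehat\theta-\theta^*\|^2\le5\cdot10^8\,\eta\,\mathsf{OPT}.$$

The algorithm has two components. The first is the barrier sampler.

**Lemma 4.** *Fix vectors $b_1,\dots,b_n$ and a symmetric matrix $F$, and write $B(x)=F+\sum_ix_ib_ib_i^T$. For every $q\ge0$ with $B(q)\succ0$ there is a law $\mathsf{Bar}(q,F)$ on count vectors $N\in\mathbb Z_{\ge0}^n$ with the following properties. Put $\bar q_i=q_i(1+b_i^TB(q)^{-1}b_i)$.*

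*(i) $B(N)\succ0$ almost surely.*

*(ii) For all $u\ge0$, $\ \mathbb E\prod_i(1+u_i)^{N_i}\le\exp(\sum_iu_i\bar q_i)$. In particular $\mathbb EN_i\le\bar q_i$.*

*(iii) Let $q'$ be $q$ with the coordinates in a set $O$ replaced by zero. If $B(q')\succ0$, then as measures*
$$\mathsf{Bar}(q,F)\ \ge\ \exp\Big(-\sum_{i\in O}q_i\big(1+b_i^TB(q')^{-1}b_i\big)\Big)\,\mathsf{Bar}(q',F).$$

*The law can be sampled in expected time polynomial in $n$, $d$ and $\sum_i\bar q_i$.*

Given admissible rates $q$, we always take $b_i=a_i/\sqrt{q_i}$, even when the sampler is run with other rates. Thus $\|b_i\|^2\le\eta$ and $\sum_iq_ib_ib_i^T=D$.

The second component estimates $Az$ from a few entries of $z$. A *block* is a vector $N^j$ of independent counts $N^j_i\sim\mathrm{Poisson}(q_i/t)$. It gives the unbiased estimate
$$Z_j(z)=\sum_i\frac{tN^j_i}{q_i}\,z_ia_i .$$
For $k=520t$ independent blocks, let $\widehat Z(z)$ be a minimizer over $x$ of
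$$h(x)=\max_{J\subseteq[k],\,|J|\ge k/2}\ \mathrm{dist}\big(x,\ \mathrm{conv}\{Z_j(z):j\in J\}\big).$$

**Lemma 5.** *Under the hypotheses of Theorem 2, fix $z\in\mathbb R^n$. With probability at least $1-e^{-26t}$, for every unit vector $v$ more than $3k/4$ of the blocks satisfy*
$$|\langle v,Z_j(z)-Az\rangle|\le100\sqrt\eta\,\|z\|.$$
*On this event $\|\widehat Z(z)-Az\|\le200\sqrt\eta\,\|z\|$.*

> **Algorithm 1: Regression from admissible rates**
>
> 1. If $q([n])<t$, return the vector $\theta_\perp$ of Lemma 1.
> 2. Independently draw $N^0\sim\mathsf{Bar}(q,\bar D-I/2)$ and blocks $N^1,\dots,N^{2k}$. If their counts total more than $1600\,q([n])$, return $0$. Otherwise query every point drawn.
> 3. Put $\widehat q=N^0+\frac tk\sum_{j=1}^kN^j$. Repeat $\lceil e^{22t}\rceil$ times: draw $N'\sim\mathsf{Bar}(\widehat q,\bar D-I/128)$ and record the candidate
> $$\arg\min_\theta\ \|U_2\theta-Y_2\|^2+\sum_i\frac{N_i'}{q_i}\big(\langle a_i,\theta\rangle-y_i\big)^2.$$
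> 4. For each candidate $\theta$, use blocks $k+1,\dots,2k$ to compute $g(\theta)=U_2^T(Y_2-U_2\theta)+\widehat Z(y-A^T\theta)$.
> 5. Choose the candidate $\bar\theta$ with the smallest $\|g(\bar\theta)\|$. Return $\bar\theta+g(\bar\theta)$.

Step 3 is well defined because Lemma 4(i) gives $\bar D+\sum_iN_i^0b_ib_i^T\succ I/2$. It needs no new labels, since $N'$ is supported where $\widehat q$ is.

### 4.1 Algorithm 1 succeeds with high probability

Define the set of outliers
$$O=\{i:\ r_i^2>\mathsf{OPT}\cdot q_i/t\}.$$
Since $\|r\|^2\le\mathsf{OPT}$, we have $q(O)<t$, and hence $\|D_O\|\le\eta$. The learner does not know $O$. The next lemma says that the sample contains few outliers and remains usable without them.

**Lemma 6.** *With probability at least $1-3e^{-3t}$,*
$$\widehat q(O)\le10t,\qquad\sum_{i\notin O}\frac{\widehat q_i}{q_i}r_i^2\le10\,\mathsf{OPT},\qquad\bar D+\sum_{i\notin O}\widehat q_ib_ib_i^T\succeq\frac I{64}.$$

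**Proof of Theorem 2.** Put $m=q([n])$. If $m<t$, then $\|D\|\le\eta$ and Lemma 1 applies with $P=0$. So assume $m\ge t$.

By Lemma 4(ii) and the Poisson generating function, the total count $\nu$ in Step 2 satisfies $\mathbb E2^\nu\le e^{2m+1040m}$. Hence $\Pr(\nu>1600m)\le e^{-3t}$. We charge this to the failure probability and analyse the algorithm without the cutoff.

*Some candidate is a constant-factor solution.* Condition on a value of $\widehat q$ satisfying Lemma 6. Let $F=\bar D-I/128$, and let $q'$ be $\widehat q$ with the coordinates in $O$ set to zero. Then $B(q')\succeq I/128$, so $b_i^TB(q')^{-1}b_i\le128\eta\le1$. By Lemma 4(iii),
$$\mathsf{Bar}(\widehat q,F)\ge e^{-20t}\,\mathsf{Bar}(q',F).$$
Under $\mathsf{Bar}(q',F)$ the sum $\sum_iN_i'r_i^2/q_i$ has mean at most $20\,\mathsf{OPT}$. It is therefore at most $40\,\mathsf{OPT}$ with probability at least $1/2$. Each draw in Step 3 thus has this property with probability at least $e^{-20t}/2$.

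For such a draw, the weighted loss in Step 3 is at most $41\,\mathsf{OPT}$ at $\theta^*$. Its Gram matrix exceeds $I/128$ by Lemma 4(i). The candidate therefore satisfies
$$\|\theta-\theta^*\|^2\le128\cdot41\,\mathsf{OPT}\le73^2\,\mathsf{OPT}.$$
No draw has the property with probability at most $\exp(-e^{2t}/2)\le e^{-3t}$.

*Selection and refinement.* The last $k$ blocks are independent of the candidates. By (3),
$$\theta^*-\theta=U_2^T(Y_2-U_2\theta)+A(y-A^T\theta).$$
Apply Lemma 5 to each candidate. Except with probability $2e^{22t}e^{-26t}\le e^{-3t}$, all of them satisfy
$$\|\theta+g(\theta)-\theta^*\|\le200\sqrt{\eta L(\theta)}\le\tfrac15\big(\sqrt{\mathsf{OPT}}+\|\theta-\theta^*\|\big). \tag{4}$$
Comparing $\bar\theta$ with the good candidate gives
$$\tfrac45\|\bar\theta-\theta^*\|-\tfrac15\sqrt{\mathsf{OPT}}\ \le\ \|g(\bar\theta)\|\ \le\ \big(\tfrac65\cdot73+\tfrac15\big)\sqrt{\mathsf{OPT}}.$$
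So $\|\bar\theta-\theta^*\|\le110\sqrt{\mathsf{OPT}}$. By (4), the output has squared error at most $200^2(1+110^2)\eta\,\mathsf{OPT}\le5\cdot10^8\eta\,\mathsf{OPT}$. The total failure probability is at most $6e^{-3t}\le e^{-t}$. ∎

### 4.2 Computing admissible rates

There can be exponentially many influential sets. The next lemma replaces them by a list of test directions. Although the ambient dimension may be large, the size of the list is exponential only in $t$.

**Lemma 7.** *Let $a_1,\dots,a_n$ be nonzero with $D\preceq I$, let $0<\epsilon\le1$, and let $t\ge1$ be an integer. In time $\mathrm{poly}(n,d,t)\cdot(8e/\epsilon)^{4t}$ one can draw a list $\mathcal V$ of unit vectors in their span with the following property. With probability at least $1-e^{-t}$, every $T$ with $\mathsf{Tr}D_T\le\epsilon t$ and $\|D_T\|\ge2\epsilon$ satisfies*
$$\max_{w\in\mathcal V}w^TD_Tw\ge(\|D_T\|-\epsilon)/4 .$$

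> **Algorithm 2: The complete learner.** Input: $\epsilon\le10^{-10}$ and $\delta\le1/4$. Set $t=\lceil\ln(2/\delta)\rceil$.
>
> 1. Minimize $\sum_i(1-x_i)+\frac1\epsilon\mathsf{Tr}\big(\sum_ix_ia_ia_i^T-\epsilon I\big)_+$ over $x\in[0,1]^n$. Let $W=\{i:x_i\ge1/2\}$. Query $W^c$ and add it to the labelled data.
> 2. Apply Lemma 1 with threshold $4\epsilon$ to the resulting instance, obtaining $P$ and $\theta_\perp$. Remove from $W$ the points with $Pa_i=0$. If none remain, return $\theta_\perp$.
> 3. Apply Lemma 7 to $(Pa_i)_{i\in W}$. Minimize $p(W)$ over $p\in[0,1]^W$ subject to
> $$\sum_{i\in W}\Big((1-p_i)\langle a_i,w\rangle^2-\frac{2\epsilon p_i}{t}\Big)_+\le\epsilon\qquad(w\in\mathcal V). \tag{5}$$
> 4. Put $q_i=2p_i+\|Pa_i\|^2/\epsilon$. Query the points with $q_i>1$ and add them to the labelled data.
> 5. Run Algorithm 1 with $\eta=17\epsilon$ and the remaining rates, on the design $U$ restricted to the range of $P$, with labels $Y-U\theta_\perp$. Add $\theta_\perp$ to its output.

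**Proof of the upper bound in Theorem 1.** Write $\Psi=\Psi(\epsilon,\delta)$. Let $W_*$ attain (2), and let $\mu$ attain $\mathsf H_\epsilon(W_*)$.

*Number of queries.* The indicator of $W_*$ shows that the program in Step 1 has value at most $\Psi$. For the set $W$ of that step, $|W^c|\le2\Psi$ and $D_W\preceq2\sum_ix_ia_ia_i^T$. Hence
$$\sum_{i\in W}\|Pa_i\|^2=\mathsf{Tr}(PD_W)\le2\,\mathsf{Tr}(D_W-2\epsilon I)_+\le4\epsilon\Psi .$$

In Step 3, consider $p_i=1$ outside $W_*$ and $p_i=\min\{1,t\mu_i\}$ on $W_*$. A term of (5) can be positive only if $i\in W_*$, $\mu_i<1$ and $\langle a_i,w\rangle^2>2\epsilon\mu_i$. So this $p$ is feasible by Lemma 3. Since $t\le3\ln(1/\delta)$, the optimum is at most $3\Psi$.

Consequently $q(W)\le10\Psi$, and the learner makes at most $2\Psi+16000\Psi$ queries. None of them depends on a label.

*Admissibility.* Assume the event of Lemma 7. Let $T$ be a set of points still unlabelled in Step 5, with $q(T)<t$. Then $p_i\le1/2$ on $T$, $p(T)<t/2$, and $\mathsf{Tr}(PD_TP)<\epsilon t$. Every $w\in\mathcal V$ lies in the range of $P$, so (5) gives
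$$w^TPD_TPw\le2\big(\epsilon+2\epsilon\,p(T)/t\big)\le4\epsilon .$$
Lemma 7 yields $\|PD_TP\|\le17\epsilon$. The rates are therefore $(17\epsilon,t)$-admissible for the restricted design.

*Accuracy.* By Lemma 1, $\|\theta_\perp-(I-P)\theta^*\|^2\le5\epsilon\,\mathsf{OPT}$. The restricted problem has solution $P\theta^*$ and optimal loss at most $(1+5\epsilon)\mathsf{OPT}$. Removing zero rows preserves both facts. By Theorem 2, with probability at least $1-2e^{-t}\ge1-\delta$ the squared error is at most
$$\big(5\epsilon+5\cdot10^8\cdot17\epsilon(1+5\epsilon)\big)\mathsf{OPT}\le10^{10}\epsilon\,\mathsf{OPT}.$$
To reach a target accuracy, run Algorithm 2 with that accuracy divided by $10^{10}$.

*Time.* Step 1 is a semidefinite program, and Step 3 is a linear program with $O(n|\mathcal V|)$ variables and constraints. Algorithm 1 handles $e^{O(t)}$ candidates. Each value $\widehat Z(z)$ is the solution of a second-order cone program of size $2^k\mathrm{poly}(k,d)$. These give the stated bound. ∎

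## 5 Lower bound for every dataset

We prove one lower bound for the hitting number and one for the truncated reduced rank.

**Theorem 3.** *Let $\delta\le1/4$. If an $(\epsilon,\delta)$-learner makes $m$ expected queries on even one label vector, then some $W_1$ satisfies*
$$|W_1^c|+\mathsf H_{4\epsilon}(W_1)\ln(1/\delta)\le8m .$$

Lemma 2 gives about one query per influential set. To gain the factor $\ln(1/\delta)$, we use the fact that the learner must also hit random halves of that set.

**Theorem 4.** *Let $\eta=1000\epsilon$. If an $(\epsilon,1/4)$-learner makes at most $m$ expected queries on every label vector, then some $W_2$ satisfies*
$$|W_2^c|+\mathsf R_\eta(W_2)/\eta\le96m .$$

The proof reweights the points and builds a Gaussian prior under which each query removes only a bounded amount of variance.

Taking $W=W_1\cap W_2$ in (2) gives $\Psi(1000\epsilon,\delta)\le104\,Q(\epsilon,\delta)$. This completes the proof of Theorem 1.

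## 6 Consequences for particular datasets

We use two bounds on the hitting number:
$$\mathsf H_\epsilon(W)\le\mathsf{Tr}(D_W)/\epsilon,\qquad\mathsf H_\epsilon(W)\le2\,\mathsf R_{\epsilon/2}(W)/\epsilon. \tag{6}$$
For the first, take $\mu_i=\|a_i\|^2/\epsilon$. For the second, let $\mu$ be the diagonal of $\frac2\epsilon(A_W^TA_W-\frac\epsilon2I)_+$, where $A_W$ consists of the columns of $A$ in $W$. The principal submatrix indexed by an influential set has norm above $1$, and hence trace above $1$.

Below, $c>0$ is a sufficiently small absolute constant.

**Ridge and kernel ridge regression.** For ridge regression the eigenvalues of $D$ are $h_j=\sigma_j^2/(\sigma_j^2+\lambda)$, where $\sigma_j$ are the singular values of $X_1$. For kernel ridge regression, $\sigma_j^2$ is replaced by the $j$th eigenvalue of the kernel matrix. Taking $W=[n]$ and using (6),
$$Q(\epsilon,1/4)=O\Big(\frac1\epsilon\sum_{j:\,h_j>c\epsilon}h_j\Big).$$
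The bound of [8] sums over all $j$. If $h_1=1/2$ and every other $h_j$ equals $c\epsilon$, that bound is $\Omega(d)$, while $O(1/\epsilon)$ labels suffice.

**Corollary 1.** *If $n_2=0$ and $\epsilon\le c$, then $Q(\epsilon,1/4)=\Theta\big(\sum_i\min\{1,\ell_i/\epsilon\}\big)$, where $\ell_i=\|a_i\|^2$.*

*Proof.* Call the sum $s(\epsilon)$. It changes by at most a constant factor when $\epsilon$ does. So it suffices to show $\Psi(\epsilon,1/4)=\Theta(s(\epsilon))$ for $\epsilon\le1/2$. The upper bound follows from (6) with $W=\{i:\ell_i\le\epsilon\}$.

For any $W$, the quantity $|W^c|+\mathsf R_\epsilon(W)/\epsilon$ is at least $s(\epsilon)-d$. It is also at least $d$, because $D_W=I-D_{W^c}$ has at least $d-|W^c|$ unit eigenvalues. Hence it is at least $s(\epsilon)/2$. ∎

**Corollary 2.** *Let $n_2=0$, $d2^{-d}\le\epsilon\le c$ and $\delta\le1/4$, and let $n$ be sufficiently large. If $X$ has equally many copies of each of $e_1,\dots,e_d$, then $Q(\epsilon,\delta)=\Theta(d\log(1/\delta)/\epsilon)$. If $X$ has equally many copies of each vertex of $\{\pm1\}^d$, then $Q(\epsilon,\delta)=\Theta\big((d+\log(1/\epsilon)\log(1/\delta))/\epsilon\big)$.*

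*Proof.* It suffices to estimate $\Psi$. For the upper bounds take $W=[n]$. The first then follows from (6). For a uniform vertex $x$ and a unit vector $v$, we have $\mathbb E\exp(\langle x,v\rangle^2/4)\le2$. Jensen's inequality gives $\|D_T\|\le4\alpha\ln(2/\alpha)$ with $\alpha=|T|/n$. Influential sets therefore have $\alpha=\Omega(\epsilon/\log(1/\epsilon))$, and a uniform $\mu$ gives $\mathsf H_\epsilon([n])=O(\log(1/\epsilon)/\epsilon)$.

These bounds do not depend on $n$. For large $n$, an optimal $W$ thus retains at least three quarters of the copies of each row, so $\mathsf R_\epsilon(W)=\Omega(d)$. In the first design, each of the $d$ groups contains $\Omega(1/\epsilon)$ disjoint influential subsets of $W$. In the second, let $j$ be the largest integer with $j2^{-j}\ge2\epsilon$, and note that $j<d$. Fixing the first $j$ coordinates partitions $W$ into $2^j=\Omega(\log(1/\epsilon)/\epsilon)$ sets, each with $\|D_T\|\ge\frac34j2^{-j}>\epsilon$. Finally, $\mathsf H_\epsilon(W)$ is at least the number of disjoint influential subsets of $W$. ∎

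## 7 Conclusion

The parameter $\Psi$ determines the label complexity of semi-supervised active regression on every dataset and at every confidence level, up to constant factors in labels and accuracy. One batch of queries attains it. The constants in our upper bound are large, and we have not tried to optimize them. We do not know whether the same guarantee is possible in time polynomial in $1/\epsilon$ and $1/\delta$ jointly. The question in [8] about hinge loss and log-loss is not addressed here.

## Appendix - A

### Proofs for Section 3

**Proof of Lemma 1.** The normal equations give $\bar D\theta^*=Ar+U_2^TY_2$. The matrix $\bar D$ commutes with $P$, and is at least $(1-\eta)I$ on the range of $I-P$. Hence
$$(I-P)\theta^*-\theta_\perp=\bar D^+(I-P)Ar.$$
Now use $\|(I-P)A\|^2\le\eta$ and $\|r\|^2\le\mathsf{OPT}$. ∎

**Proof of Lemma 2.** Let $v$ be a unit top eigenvector of $D_T$, with eigenvalue $\lambda>\epsilon$. Put $z_i=\langle a_i,v\rangle$ on $T$ and $z_i=0$ elsewhere. Then $Az=\lambda v$ and $\|z\|=\sqrt\lambda$.

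Replacing $y$ by $y+sz$ moves $\theta^*$ by $s\lambda v$, and increases $\sqrt{\mathsf{OPT}}$ by at most $s\sqrt\lambda$. On the event $S\cap T=\emptyset$, the learner with the same random seed gives the same output for every $s$. Since $\lambda>\sqrt{\epsilon\lambda}$, this output is incorrect for all large $s$. Fatou's lemma gives $\Pr(S\cap T=\emptyset)\le\delta$. ∎

**Proof of Lemma 3.** If $i\in T_v$, then $\mu_i<1$, so $\{i\}$ is not influential and $\langle a_i,v\rangle^2\le\eta$. Suppose the sum exceeds $\eta$, and take a minimal subset $T\subseteq T_v$ whose sum exceeds $\eta$. This set is influential. Its sum is at most $2\eta$, so the definition of $T_v$ gives $\mu(T)<1$. This is a contradiction. ∎

### The median-of-means bound (Lemma 5)

Assume $z\ne0$ and put $\sigma=\sqrt\eta\|z\|$. The first admissibility condition gives
$$\mathbb E\|Z_j(z)-Az\|^2=\sum_i\frac t{q_i}z_i^2\|a_i\|^2\le t\sigma^2 .$$

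Fix a unit vector $v$, and let $T=\{i:\langle a_i,v\rangle^2>40\eta q_i/t\}$. Lemma 3 with $\mu=q/t$ gives $\sum_{i\in T}\langle a_i,v\rangle^2\le\eta$. Hence $q(T)/t\le1/40$, and a block meets $T$ with probability at most $1/40$.

If the block misses $T$, the coordinates in $T$ contribute at most $\sigma$ to $|\langle v,Z_j(z)-Az\rangle|$, by Cauchy–Schwarz. The contribution of the other coordinates is centred, with variance at most $40\sigma^2$. Chebyshev's inequality gives
$$\Pr\big(|\langle v,Z_j(z)-Az\rangle|>41\sigma\big)\le1/20 .$$

To treat all directions at once, define
$$\phi(x)=\min\Big\{1,\frac{(|x|-41\sigma)_+}{59\sigma}\Big\},\qquad \Upsilon=\sup_{\|v\|=1}\frac1k\sum_{j=1}^k\phi\big(\langle v,Z_j(z)-Az\rangle\big).$$
The function $\phi$ vanishes at $0$ and is $1/(59\sigma)$-Lipschitz. With independent signs $\xi_j$, symmetrization and contraction [3] give
$$\mathbb E\Upsilon\le\frac1{20}+\frac2{59\sigma k}\,\mathbb E\Big\|\sum_j\xi_j\big(Z_j(z)-Az\big)\Big\|\le\frac1{20}+\frac2{59}\sqrt{\frac tk}\le0.06 .$$
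Changing one block changes $\Upsilon$ by at most $1/k$. The bounded differences inequality gives $\Pr(\Upsilon\ge1/4)\le e^{-2(0.19)^2k}\le e^{-26t}$. Since $\phi(x)=1$ for $|x|\ge100\sigma$, the first claim follows.

On this event, for every unit $v$, each $J$ with $|J|\ge k/2$ contains a block with $\langle v,Z_j(z)-Az\rangle\le100\sigma$. By separation, $h(Az)\le100\sigma$. For $x\ne Az$, take $v$ in the direction of $x-Az$, and let $J$ be the blocks that are good for $v$. This shows $h(x)\ge\|x-Az\|-100\sigma$. A minimizer of $h$ therefore lies within $200\sigma$ of $Az$. ∎

### The sample without its outliers (Lemma 6)

For $f\in[0,1]^n$, Lemma 4(ii), the Poisson generating function and the inequality $2^x\le1+x$ on $[0,1]$ give
$$\mathbb E\,2^{\langle f,\widehat q\rangle}\le e^{3\langle f,q\rangle}.$$
So if $\langle f,q\rangle\le t$, then $\Pr(\langle f,\widehat q\rangle>10t)\le e^{3t}2^{-10t}\le e^{-3t}$. Apply this to $f=\mathbf 1_O$ and to $f_i=\mathbf 1_{i\notin O}\,tr_i^2/(q_i\mathsf{OPT})$. This proves the first two assertions. When $\mathsf{OPT}=0$ they are trivial.

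For the third, call its left side $M$ and define
$$M_0=\bar D+\sum_{i\notin O}N_i^0b_ib_i^T,\qquad M_j=\bar D+t\sum_{i\notin O}N_i^jb_ib_i^T\quad(1\le j\le k).$$
Then $M\succeq M_0$ and $M\succeq\frac1k\sum_{j=1}^kM_j$.

Condition on $N^0$. We may assume $N^0(O)\le10t$, since the first assertion implies it. Then $M_0$ differs from a matrix exceeding $I/2$ by a matrix of rank at most $10t$. The span $V$ of its eigenvectors with eigenvalue at most $1/2$ therefore has dimension at most $10t$. Take a $1/2$-net of the unit sphere of $V$ with at most $5^{10t}$ points.

For a net point $v$, put $z_i=\mathbf 1_{i\notin O}\langle a_i,v\rangle$. Then $\|z\|\le1$ and
$$M_jv=v-D_Ov+\big(Z_j(z)-Az\big). \tag{7}$$
Also $\mathbb E\,v^TM_jv\le1$. By the inequalities of Markov and Hoeffding, at least half of the blocks satisfy $v^TM_jv\le4$, except with probability $e^{-k/8}$. This event and that of Lemma 5 hold for all net points, except with probability at most $2\cdot5^{10t}e^{-26t}\le e^{-3t}$. Assume they do.

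Let $w$ be a unit vector. If its projection on $V^\perp$ has squared norm at least $1/2$, then $w^TMw\ge w^TM_0w\ge1/4$. Otherwise some net point has $\langle w,v\rangle\ge7/(8\sqrt2)>0.61$. By (7), at least $k/4$ blocks satisfy both $v^TM_jv\le4$ and
$$w^TM_jv\ge0.61-\eta-100\sqrt\eta\ge1/2 .$$
For these blocks Cauchy–Schwarz gives $w^TM_jw\ge1/16$. Hence $w^TMw\ge1/64$. ∎

### Proof of the first lower bound (Theorem 3)

Let $S$ be the set queried on the given label vector, and put $p_i=\Pr(i\in S)$. Take $W_1=\{i:p_i\le1/8\}$.

Let $T\subseteq W_1$ be $4\epsilon$-influential. Choose a unit vector $v$ such that the weights $\omega_i=\langle a_i,v\rangle^2$ satisfy $\omega(T)>4\epsilon$. By Markov's inequality, with probability at least $1/2$ we have both
$$\omega(S\cap T)\le\omega(T)/2\qquad\text{and}\qquad|S\cap T|\le4p(T).$$

Let $T'$ be an independent, uniformly random subset of $T$. Given such an $S$, the set $T'$ avoids $S$ with probability at least $2^{-4p(T)}$. It is then a uniformly random subset of $T\setminus S$. By symmetry, with conditional probability at least $1/2$ it has $\omega(T')\ge\omega(T\setminus S)/2>\epsilon$.

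Thus $T'$ is $\epsilon$-influential and avoids $S$ with probability at least $2^{-4p(T)-2}$. By Lemma 2 this probability is at most $\delta$. Lemma 2 also gives $p(T)\ge3/4$. Therefore
$$7p(T)\ge4p(T)+2\ge\log_2(1/\delta)\ge\ln(1/\delta).$$
So $7p/\ln(1/\delta)$ is feasible for $\mathsf H_{4\epsilon}(W_1)$, and
$$|W_1^c|+\mathsf H_{4\epsilon}(W_1)\ln(1/\delta)\le8p(W_1^c)+7p(W_1)\le8m .\qquad∎$$

### Proof of the second lower bound (Theorem 4)

*Reweighting.* Let $\psi(s)=s-1-\ln s$ for $s\ge1$, and $\psi(s)=0$ for $s<1$. This function is nonnegative and continuously differentiable. Minimize
$$\mathsf{Tr}\,\psi\Big(\frac1\eta\sum_ix_ia_ia_i^T\Big)-\sum_i\ln x_i\qquad\text{over }x\in(0,1]^n .$$
A minimizer exists because the objective tends to infinity as any $x_i\to0$. At a minimizer, define
$$c_i=\sqrt{x_i/\eta}\;a_i,\qquad\Xi=[c_1\cdots c_n],\qquad G=\Xi\Xi^T,\qquad\Phi=\psi'(G),\qquad\tau_i=c_i^T\Phi c_i .$$
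The $i$th partial derivative of the objective is $(\tau_i-1)/x_i$. Hence $\tau_i\le1$, with equality whenever $x_i<1$.

Put $\rho=\sum_i\tau_i=\mathsf{Tr}(G-I)_+$ and $W_2=\{i:x_i=1\}$. Then $|W_2^c|\le\rho$. Since $D_{W_2}/\eta\preceq G$, also $\mathsf R_\eta(W_2)/\eta\le\rho$. It suffices to prove $\rho\le48m$, so suppose $\rho>48m$.

We record that $0\preceq\Phi\preceq I$, and that $I-\Phi\preceq G^+$ on the range of $G$. Consequently
$$\|c_i\|^2\le\tau_i+c_i^TG^+c_i\le2 .$$

*The prior.* Choose $s>0$ with $s^2\rho\ge\|Y_2\|^2$. Draw $u\sim\mathcal N(0,\Sigma)$, where
$$\Sigma=\Xi^T\Phi G^+\Xi+\mathrm{diag}(\tau),$$
and set $y_i=s\sqrt{x_i}\,u_i$. Then $Ay=s\sqrt\eta\,\Xi u$. Moreover,
$$\mathsf{Tr}\,\Sigma=\mathsf{Tr}\,\Phi+\rho\le2\rho,\qquad\mathsf{Tr}(\Xi\Sigma\Xi^T)\ge\mathsf{Tr}(\Phi G)=\rho .$$

The $i$th column of $\Xi\Sigma$ is $\Phi c_i+\tau_ic_i$. Its squared norm is at most $2\tau_i+4\tau_i^2\le6\tau_i$. If $\tau_i=0$, then $u_i=0$ almost surely, so such coordinates can be ignored. For any set $S$ of the others, $\Sigma_{SS}^{-1}\preceq\mathrm{diag}(1/\tau_i)_{i\in S}$. Writing $(\Xi\Sigma)_S$ for the columns in $S$, we obtain
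$$\mathsf{Tr}\,\mathrm{Cov}(\Xi u\mid u_S)=\mathsf{Tr}(\Xi\Sigma\Xi^T)-\mathsf{Tr}\big((\Xi\Sigma)_S\,\Sigma_{SS}^{-1}(\Xi\Sigma)_S^T\big)\ge\rho-6|S|. \tag{8}$$

*The learner fails.* Fix the learner's random seed. The event that it queries exactly the set $S$ depends only on $u_S$. Given its transcript, $u$ therefore has the usual Gaussian conditional law. If $|S|\le\rho/12$, then (3) and (8) show that $\theta^*$ is conditionally Gaussian with total variance at least $s^2\eta\rho/2$.

A Gaussian vector $\zeta$ with any mean and covariance $\Lambda$ satisfies, for $b>0$,
$$\Pr(\|\zeta\|^2\le b)\le e^{1/2}\,\mathbb Ee^{-\|\zeta\|^2/(2b)}\le e^{1/2}\det(I+\Lambda/b)^{-1/2}\le\sqrt{eb/\mathsf{Tr}\Lambda}.$$
If $\|u\|^2\le8\rho$, then $\mathsf{OPT}\le\|y\|^2+\|Y_2\|^2\le9s^2\rho$, so success requires $\|\widehat\theta-\theta^*\|^2\le9\epsilon s^2\rho$. The success probability under the prior is thus at most
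$$\Pr(|S|>\rho/12)+\Pr(\|u\|^2>8\rho)+\sqrt{18e\epsilon/\eta}\ \le\ \tfrac14+\tfrac14+0.23\ <\ \tfrac34 .$$
This contradicts the correctness of the learner. ∎

## Appendix - B

### The barrier sampler (Lemma 4)

Let $\mathbb P_q$ be the law of independent Poisson processes $N_i(s)$, $0\le s\le1$, with rates $q_i$. Write $N=N(1)$ and
$$B_s=B\big(N(s)+(1-s)q\big).$$
Let $E_q$ be the event that $B_s\succ0$ for all $s\in[0,1]$.

The function $\det B(x)$ is affine in each coordinate $x_i$, and the processes $N_i(s)+(1-s)q_i$ are independent martingales. Hence $\det B_s$ is a martingale.

On the complement of $E_q$, let $\sigma$ be the first time at which $B_s$ is not positive definite. Jumps only increase $B_s$, so $B_\sigma\succeq B_{\sigma-}\succeq0$ and $\det B_\sigma=0$. Optional stopping gives
$$\mathbb E_{\mathbb P_q}\big[\mathbf 1_{E_q}\det B(N)\big]=\det B(q). \tag{9}$$
Define $\mathsf{Bar}(q,F)$ as the law of $N$ under the probability measure with density
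$$\mathbf 1_{E_q}\,\frac{\det B(N)}{\det B(q)}$$
with respect to $\mathbb P_q$. Property (i) is immediate.

If $q^-\le q^+$ coordinatewise and $B(q^-)\succ0$, then
$$E_{q^-}\subseteq E_{q^+},\qquad\frac{\det B(q^+)}{\det B(q^-)}\le\exp\Big(\sum_i(q_i^+-q_i^-)\,b_i^TB(q^-)^{-1}b_i\Big). \tag{10}$$
The second statement follows from $\det(I+M)\le e^{\mathsf{Tr}M}$ for $M\succeq0$.

For (ii), put $q_i^+=(1+u_i)q_i$. The Poisson change of measure is
$$\prod_i(1+u_i)^{N_i}\,d\mathbb P_q=e^{\langle u,q\rangle}\,d\mathbb P_{q^+}.$$
By (9) and (10), the expectation in (ii) is at most
$$e^{\langle u,q\rangle}\,\frac{\det B(q^+)}{\det B(q)}\le e^{\langle u,\bar q\rangle}.$$
Letting $u\to0$ along one coordinate gives the bound on the mean.

For (iii), conditioning $\mathbb P_q$ on having no arrivals in $O$ gives $\mathbb P_{q'}$. So $\mathbb P_q\ge e^{-q(O)}\mathbb P_{q'}$. Since $E_{q'}\subseteq E_q$,
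$$\mathsf{Bar}(q,F)\ge e^{-q(O)}\,\frac{\det B(q')}{\det B(q)}\,\mathsf{Bar}(q',F),$$
and (10) completes the proof.

Finally, the tilted process is a Doob transform, in which coordinate $i$ jumps at rate $q_i(1+b_i^TB_s^{-1}b_i)$. Let $\lambda_j$ be the eigenvalues of $B_s^{-1}\sum_iq_ib_ib_i^T$. For $x\le1-s$, the probability of no jump in $(s,s+x]$ is
$$e^{-xq([n])}\prod_j(1-x\lambda_j)_+ .$$
The waiting time is thus the minimum of one exponential and at most $d$ independent uniform variables. The process can be simulated jump by jump, and the expected number of jumps is at most $\sum_i\bar q_i$. ∎

### Finding the influential directions (Lemma 7)

Consider the following walk. Start from $w_1=a_j/\|a_j\|$, with $j$ uniform in $[n]$. Given $w_s$, draw $j$ with probability proportional to $\langle a_j,w_s\rangle^2$. Since $D\preceq I$, that probability is at least $\langle a_j,w_s\rangle^2$. Stop if $a_j$ is parallel to $w_s$. Otherwise let $u$ be the normalized component of $a_j$ orthogonal to $w_s$, and set
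$$w_{s+1}=\frac{\sqrt s\,w_s\pm u}{\sqrt{s+1}}$$
with a uniformly random sign. Record $w_1,\dots,w_{4t}$. The list $\mathcal V$ consists of the vectors recorded by $\lceil n(n+t)(8e/\epsilon)^{4t}\rceil$ independent walks.

Fix a set $T_0$ with $\mathsf{Tr}D_{T_0}\le\epsilon t$ and $\|D_{T_0}\|\ge2\epsilon$. Choose $T\subseteq T_0$ maximizing $\|D_T\|-\mathsf{Tr}(D_T)/t$. Then
$$\lambda:=\|D_T\|\ge\|D_{T_0}\|-\epsilon\ge\epsilon .$$
Let $v$ be a unit top eigenvector of $D_T$. Removing $j$ from $T$ lowers the norm by at most $\langle a_j,v\rangle^2$, so maximality gives
$$\langle a_j,v\rangle^2\ge\|a_j\|^2/t\qquad(j\in T). \tag{11}$$

Say that the walk *succeeds* if a recorded vector has $w_s^TD_Tw_s\ge\lambda/4$. Call $w_s$ *aligned* if $\langle w_s,v\rangle\ge\sqrt{s/(4t)}$. With probability at least $1/n$ the walk starts in $T$. By (11), $w_1$ is then aligned for a suitable choice of the sign of $v$.

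Suppose $w=w_s$ is aligned and $w^TD_Tw<\lambda/4$. Put $\gamma=\langle w,v\rangle$ and
$$J=\{j\in T:\ |\langle a_j,v\rangle|\ge2\gamma|\langle a_j,w\rangle|\}.$$
In the identity $\gamma\lambda=\sum_{j\in T}\langle a_j,w\rangle\langle a_j,v\rangle$, the indices outside $J$ contribute at most $2\gamma\,w^TD_Tw\le\gamma\lambda/2$. Applying Cauchy–Schwarz to the remaining terms gives
$$\sum_{j\in J}\langle a_j,w\rangle^2\ge\frac{\gamma^2\lambda}4\ge\frac{s\lambda}{16t}.$$

For $j\in J$, (11) gives $|\langle a_j,v-\gamma w\rangle|\ge\|a_j\|/(2\sqrt t)$. As $v-\gamma w$ is orthogonal to $w$, the corresponding $u$ exists and satisfies $|\langle u,v\rangle|\ge1/(2\sqrt t)$. With the correct sign,
$$\langle w_{s+1},v\rangle\ge\frac{s+1}{2\sqrt t\,\sqrt{s+1}}=\sqrt{\frac{s+1}{4t}} .$$
So $w_{s+1}$ is aligned with conditional probability at least $s\lambda/(32t)$.

No unit vector can be aligned at step $4t+1$, so a walk that stays aligned must succeed. One walk therefore succeeds with probability at least
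$$\frac1n\prod_{s=1}^{4t}\frac{s\lambda}{32t}\ge\frac1n\Big(\frac\epsilon{8e}\Big)^{4t}.$$
A successful walk records a vector with $w^TD_{T_0}w\ge(\|D_{T_0}\|-\epsilon)/4$. All the walks fail with probability at most $e^{-n-t}$. A union bound over the at most $2^n$ sets $T_0$ proves the lemma. ∎
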